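\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\cH{{\mathcal H}}
\def\cG{{\mathcal G}}
\def\cP{{\mathcal P}}
\def\P{{\rm P}}
\def\U{{\rm U}}
\def\E{{\rm E}}
\def\bR{{\mathbb R}}
\def\bN{{\mathbb N}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Ent}{Ent}

\title{One Network for Many Priors:\\ Universality of the Trade-off between VC Dimension and Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of limited VC dimension approximates well only some of the classifiers on a data set, and one expects that it must be matched to the prior from which tasks are drawn. We show that for large families of priors, matching brings no asymptotic gain. For every $\delta\in(0,1]$ there is a single sequence of classes on $m$ points, of VC dimension at most $\delta m$, that attains for every stationary prior the smallest limiting error achievable at that dimension. The labels may be arbitrarily correlated. An analogous result holds for any $2^{o(m)}$ product priors. Moreover, approximating \emph{all} classifiers is asymptotically no harder than approximating a uniformly random one. The stationary and worst-case results hold also for a single perceptron with $\delta m$ weights. For $\delta\le\frac12$, such a perceptron can compute every classifier with a fraction of at most $\frac12-\sqrt{\delta(1-\delta)}+o(1)$ of wrong labels. We also determine the dimensions needed to fit independent label noise, and prove that allowing one wrong label reduces the VC dimension needed for universal approximation from $m$ to exactly $\lfloor m/2\rfloor$.
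\end{abstract}

\section{Introduction}

The choice of a network is a compromise. A small Vapnik--Chervonenkis (VC) dimension makes empirical errors reliable \cite{VC}, while accuracy calls for many input-output (I/O) functions. K\r{u}rkov\'a and Sanguineti \cite{KS} studied this compromise for binary classifiers on $m$ data points, drawn from a product prior. They proved that a class whose growth function is subexponential does hardly better than its best single member. They concluded that accuracy hinges on the match between the network and the prior, and they left correlated priors for future work.

Their result shows that the compromise becomes nontrivial for product priors when the dimension is proportional to $m$. In this regime we ask how much accuracy is lost when the network has to be chosen \emph{without knowing the prior}, or when it has to serve \emph{every} task.

We prove that asymptotically nothing is lost. For each stationary prior $\P$ there is an optimal limiting error $\rho_\P(\delta)$ for classes of VC dimension $\delta m$ designed for $\P$. One sequence of classes attains $\rho_\P(\delta)$ for all $\P$ at once. On every closed shift-invariant family of tasks, its worst-case error tends to the optimal mean error for the hardest stationary prior on that family (Theorem~\ref{th:main}). The same holds for perceptrons, with the number of weights in place of the VC dimension. Theorem~\ref{th:prod} treats the product priors of \cite{KS}, which need not be stationary.

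If complexity is measured by the logarithm of the number of functions, such statements belong to Ziv's theory of universal lossy coding \cite{Z72,Z80}, and we follow his scheme of trying all block codes. The scheme works there because a union of a few codes has nearly the same rate as the largest one. This fails for dimension. The classifiers with at most $d$ negative labels and those with at most $d$ positive labels form two classes of VC dimension $d$ whose union has VC dimension $2d+1$. Likewise, placing two feature maps side by side doubles the number of weights. Our main step is to show that classes built from small independent modules can be merged at negligible cost in either dimension (Theorem~\ref{th:merge}).

We then estimate the optimal errors. Cover \cite{Co} showed that a perceptron with slightly more than $m/2$ weights computes most classifiers exactly. We show that with $(\frac12-\eta)m$ weights and suitable features it computes all of them up to a fraction $\eta^2+O(\eta^4)+o(1)$ of wrong labels. This is optimal among all classes of that VC dimension, up to a factor of order $\ln(1/\eta)$. For independent label noise of rate $p$, the error vanishes exactly from VC dimension $pm$ on, and for perceptrons exactly from $2p(1-p)m$ weights on. Gardner \cite{Ga} studied the latter capacity problem for random rather than optimal features.

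Worst-case approximation of Euclidean bodies by sets of bounded VC dimension was studied, up to constant factors, by Maiorov and Ratsaby \cite{MR}. Hu, Weinberger and Shayevitz \cite{HWS} considered the packing counterpart of our covering problem. The closest results on perceptrons concern Radon partitions with tolerance \cite{La,RA,GL,So15,So18,LS}; we compare with them in Section~\ref{sec:values}. Our feature maps use the separation of scales behind the unions of oriented matroids of Lawrence and Weinberg \cite{LW}, which were applied to such partitions in \cite{RA,GL}.

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:frame} defines the optimal errors. Section~\ref{sec:main} contains the merging theorem and the main results. Section~\ref{sec:values} gives explicit values and bounds, and Section~\ref{sec:disc} discusses what remains open.

\section{Preliminaries}\label{sec:prel}

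We identify classifiers on a data set $X=\{x_1,\dots,x_m\}$ with vectors $f\in\{-1,1\}^m$. A \emph{class} is a nonempty set $\cH\subseteq\{-1,1\}^m$. The \emph{approximation error} is
$$\err(f,\cH):=\min_{h\in\cH}\frac1m\card\{i: f_i\ne h_i\}.$$
The squared normalized $l_2$-error used in \cite{KS} equals $4\err(f,\cH)$.

The \emph{VC dimension} $d_V(\cH)$ is the largest size of a subset of $X$ that is \emph{shattered}, i.e., on which $\cH$ realizes all sign patterns. A \emph{perceptron with $d$ weights} is given by a fixed feature map $\Phi:X\to\bR^d$. It \emph{computes} $h$ if some $w\in\bR^d$ satisfies $h_i\,w\cdot\Phi(x_i)>0$ for all $i$. The \emph{linear dimension} $d_L(\cH)$, also called the sign rank, is the least number of weights of a perceptron computing all members of $\cH$. Any feature map on a finite set is computable by a ReLU network, so $d_L$ counts the output weights of a network whose other parameters are frozen. One has $d_V\le d_L$.

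We write $\dim$ for either $d_V$ or $d_L$. Both are monotone under inclusion, and both are invariant under permuting coordinates and under multiplying coordinatewise by a fixed sign vector. For classes on disjoint sets of points,
\begin{equation}\label{eq:prod}
\dim(\cG\times\cH)\le\dim\cG+\dim\cH .
\end{equation}

Let $\Ent(t):=-t\log_2t-(1-t)\log_2(1-t)$. For $t\le\frac12$, a Hamming ball of radius $tm$ has at most $2^{\Ent(t)m}$ elements. By the Sauer--Shelah lemma \cite{Sa,Sh}, so has every class with $d_V\le tm$.

We use two standard bounded-differences inequalities \cite{Mc}. First, if $f$ has independent coordinates, then for every class $\cH$,
\begin{equation}\label{eq:mcd}
\Pr\bigl[\,|\err(f,\cH)-\E\err(f,\cH)|\ge\lambda\bigr]\le2e^{-2m\lambda^2}.
\end{equation}
Second, if a function $Z$ of a uniformly random permutation of $m$ objects changes by at most $c$ under each transposition, then
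\begin{equation}\label{eq:perm}
\Pr[Z\ge\E Z+\lambda]\le e^{-\lambda^2/(2mc^2)}.
\end{equation}

\section{Probabilistic framework for optimal accuracy}\label{sec:frame}

For a probability $\P$ on $\{-1,1\}^m$ and a real $d\ge1$, let
$$\opt(\P,d):=\min\bigl\{\E_{f\sim\P}\err(f,\cH):\ \dim\cH\le d\bigr\}.$$
This is the mean error of the best class designed with full knowledge of $\P$.

A \emph{stationary prior} is a shift-invariant probability $\P$ on $\{-1,1\}^{\bN}$. Its marginal on the first $m$ coordinates is denoted $\P_m$. Examples are i.i.d.\ labels, stationary Markov and hidden Markov chains, signs of stationary Gaussian processes, and mixtures of these. The uniform prior is denoted $\U$. For an infinite sequence $f$ and a class $\cH$ on $m$ points, $\err(f,\cH)$ refers to the first $m$ terms of $f$.

\begin{proposition}\label{pr:limit}
Let $a_m(d)\in[0,1]$ be defined for positive integers $m$ and real $d\ge1$, be nonincreasing in $d$, and satisfy
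\begin{equation}\label{eq:sub}
(m+m')\,a_{m+m'}(d+d')\le m\,a_m(d)+m'a_{m'}(d').
\end{equation}
Then there is a continuous, convex, nonincreasing function $\alpha$ on $(0,\infty)$ such that $a_m(d_m)\to\alpha(\delta)$ whenever $d_m/m\to\delta>0$.
\end{proposition}

\begin{proof}
Fix an integer $b\ge1/\delta$ and write $m=kb+r$ with $b\le r<2b$. By (\ref{eq:sub}), $m\,a_m(\delta m)\le kb\,a_b(\delta b)+2b$. Hence $\limsup_m a_m(\delta m)\le a_b(\delta b)$ for all such $b$, and so $\alpha(\delta):=\lim_m a_m(\delta m)$ exists. The function $\alpha$ is nonincreasing, and (\ref{eq:sub}) with $m=m'$ shows that it is midpoint convex. It is therefore convex and continuous. The claim for general $d_m$ follows by monotonicity.
\end{proof}

For a stationary prior, $a_m(d)=\opt(\P_m,d)$ satisfies (\ref{eq:sub}) by (\ref{eq:prod}). Thus the \emph{optimal error}
$$\rho_\P(\delta):=\lim_{m\to\infty}\opt(\P_m,\delta m)$$
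exists and is continuous in $\delta>0$. We write $\rho^V_\P$ or $\rho^L_\P$ when the choice of dimension matters.

The uniform prior is the hardest one:
\begin{equation}\label{eq:hardest}
\rho_\P(\delta)\le\rho_\U(\delta).
\end{equation}
Indeed, let $\cH$ be optimal for $\U_m$ at dimension $d$, and multiply it by a uniformly random sign vector $\sigma$. For every $f$ we have $\E_\sigma\err(f,\sigma\cH)=\opt(\U_m,d)$. So for some $\sigma$, the mean error of $\sigma\cH$ under $\P_m$ is at most $\opt(\U_m,d)$.

\section{Optimal accuracy without knowledge of the prior}\label{sec:main}

We first show that many classes built from small modules fit into one class of almost the same dimension.

\begin{theorem}\label{th:merge}
Let $X$ be partitioned into blocks $X_1,\dots,X_N$ of $b$ points each, and let $n$ be a positive integer. For $k=1,\dots,K$ let $\cH^k=\cG^k_1\times\dots\times\cG^k_N$, where $\cG^k_t$ is a class on $X_t$. Put $\cH=\cH^1\cup\dots\cup\cH^K$.

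(i) If $d_V(\cG^k_t)\le n$ for all $k,t$, then $d_V(\cH)\le Nn+b\,2^{n+1}\ln K$.

(ii) If $d_L(\cG^k_t)\le n$ for all $k,t$, then $d_L(\cH)\le Nn+(K-1)n$.
\end{theorem}

\begin{proof}
(i) Let $S$ be shattered by $\cH$. Call a block \emph{heavy} if it contains more than $n$ points of $S$, and let $J$ be the number of heavy blocks. Select $n+1$ points of $S$ in each of them. On each selected set, every $\cH^k$ misses at least one of the $2^{n+1}$ sign patterns.

Go through the heavy blocks in turn. In each, choose a pattern that is missed by at least a fraction $2^{-n-1}$ of the classes $\cH^k$ not yet discarded, and discard the classes that miss it. At most $K(1-2^{-n-1})^J$ classes remain. Since $S$ is shattered, some $h\in\cH$ agrees with all the chosen patterns, and a class containing $h$ is never discarded. Hence $Ke^{-J2^{-n-1}}\ge1$, i.e., $J\le2^{n+1}\ln K$. Finally, $\card S\le Nn+Jb$.

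(ii) Let $\Phi^k_t:X_t\to\bR^n$ be a feature map computing $\cG^k_t$, and set $\Phi^k_t=0$ for $k\notin\{1,\dots,K\}$. We use $N+K-1$ groups of $n$ coordinates, indexed by $j=2,\dots,N+K$. The class $\cH^k$ will use the group $t+k$ on the block $X_t$, so that different classes use the same weights on different blocks. For a large number $M$ and $x\in X_t$, let the $j$-th group of $\Phi(x)$ be
$$M^{2tj}\,\Phi^{j-t}_t(x).$$

Let $h\in\cH^k$, and let $u_t\in\bR^n$ compute the restriction of $h$ to $X_t$ with the features $\Phi^k_t$. For $s=1,\dots,N$, let the group $s+k$ of $w$ be $M^{-s^2}u_s$, and let the other groups be zero. Since $2t(s+k)-s^2=2tk+t^2-(s-t)^2$, for $x\in X_t$ we get
$$M^{-2tk-t^2}\,w\cdot\Phi(x)=\sum_{s=1}^N M^{-(s-t)^2}\,u_s\cdot\Phi_t^{s+k-t}(x).$$
As $M\to\infty$, the right-hand side tends to $u_t\cdot\Phi^k_t(x)$, which is nonzero and has the sign $h(x)$. There are finitely many pairs $(h,x)$, so one $M$ serves them all.
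\end{proof}

By a \emph{family of tasks} we mean a nonempty closed shift-invariant set $\Omega\subseteq\{-1,1\}^{\bN}$. Equivalently, $\Omega$ is nonempty and consists of the sequences that avoid some list of finite patterns.

\begin{theorem}\label{th:main}
Let $0<\delta\le1$ and let $\dim$ be $d_V$ or $d_L$. There are classes $\cH_m\subseteq\{-1,1\}^m$, with $\dim\cH_m\le\delta m$ for all large $m$, that have all of the following properties.

(i) For every stationary prior $\P$,
$$\lim_{m\to\infty}\E_{f\sim\P}\err(f,\cH_m)=\rho_\P(\delta).$$

(ii) For every family of tasks $\Omega$,
$$\lim_{m\to\infty}\max_{f\in\Omega}\err(f,\cH_m)=\sup\{\rho_\P(\delta):\ \P\text{ stationary},\ \P(\Omega)=1\}.$$

(iii) In particular,
$$\lim_{m\to\infty}\ \max_{f\in\{-1,1\}^m}\err(f,\cH_m)=\rho_\U(\delta).$$

\noindent No sequence of classes of dimension at most $\delta m$ gives a smaller lower limit in any of these cases, even if it is chosen depending on $\P$ or $\Omega$.
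\end{theorem}

\begin{proof}
The last assertion, and with it the lower bounds in (i)--(iii), follows from the definition of $\rho_\P$, since a maximum is at least a mean.

\emph{Construction.} Let $b=b(m)\to\infty$, $n=\lfloor\delta b\rfloor-1$ and $N=\lfloor m/b\rfloor$. Split the first $Nb$ points into consecutive blocks of size $b$ and put
$$\cH_m:=\Bigl(\bigcup_{\cG}\cG^N\Bigr)\times\{-1,1\}^{m-Nb},$$
where $\cG$ ranges over all classes on $b$ points with $\dim\cG\le n$. There are at most $2^{2^b}$ such classes. By Theorem~\ref{th:merge} and (\ref{eq:prod}),
$$\dim\cH_m\le Nn+C(b)\le\delta m-N+C(b),$$
where $C(b)$ depends only on $b$. Let $b$ grow so slowly that $C(b)\le N$ for large $m$. Then $\dim\cH_m\le\delta m$.

\emph{A bound for individual classifiers.} Fix an integer $a$ and a class $\cG$ on $a$ points with $\dim\cG<\delta a$. We claim that for all large $m$ and all $f$,
\begin{equation}\label{eq:oracle}
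\err(f,\cH_m)\le\frac1m\sum_{i=0}^{m-a}\err\bigl((f_{i+1},\dots,f_{i+a}),\cG\bigr).
\end{equation}
For $r=0,\dots,a-1$ define a class $\cG_r$ on $b$ points as follows. After the first $r$ points place $\lfloor b/a\rfloor-1$ consecutive copies of $\cG$, and allow arbitrary labels on the fewer than $2a$ points not covered. By (\ref{eq:prod}), $\dim\cG_r\le(b/a)\dim\cG+2a$, which is at most $n$ for large $b$. So $\cG_r^N$ occurs in the union defining $\cH_m$.

It follows that $m\err(f,\cH_m)$ is at most $a$ times the sum of the errors of $\cG$ on those windows of length $a$ that $\cG_r^N$ covers with copies of $\cG$. Different values of $r$ use different windows. Averaging over $r$ gives (\ref{eq:oracle}).

\emph{Proof of (i).} Let $0<\delta'<\delta$ and $a\ge1/\delta'$, and let $\cG$ attain $\opt(\P_a,\delta'a)$. By (\ref{eq:oracle}) and stationarity,
$$\limsup_m\E\err(f,\cH_m)\le\opt(\P_a,\delta'a).$$
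Let $a\to\infty$ and then $\delta'\to\delta$.

\emph{Proof of (ii).} Let $f^m\in\Omega$ maximize $\err(f,\cH_m)$, and pass to a subsequence along which these maxima tend to their upper limit. Let $\mu_m$ be the average of the point masses at the first $m$ shifts of $f^m$, starting with $f^m$ itself. By compactness, a further subsequence of $\mu_m$ converges weakly to a probability $\P$ on $\Omega$. It is stationary, since shifting changes $\mu_m$ by at most $1/m$ in total variation.

Choose $\cG$ for this $\P$ as in (i). The function $\err(\cdot,\cG)$ depends on $a$ coordinates and so is continuous. By (\ref{eq:oracle}),
$$\err(f^m,\cH_m)\le\int\err(f,\cG)\,d\mu_m(f)\longrightarrow\opt(\P_a,\delta'a).$$
Letting $a\to\infty$ and $\delta'\to\delta$ bounds the upper limit by $\rho_\P(\delta)$.

Statement (iii) follows from (ii) and (\ref{eq:hardest}).
\end{proof}

Part (ii) is a minimax theorem: asymptotically, it makes no difference whether the network is chosen before or after the prior. Note that the competing classes are arbitrary and need not be built from modules.

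We turn to the product priors of \cite{KS}. They include all point masses, so no class of small dimension can be optimal for all of them. For the VC dimension, subexponentially many can be served at once.

\begin{theorem}\label{th:prod}
Let $0<\delta\le1$ and let $\cP_m$ be a set of $K_m$ product probabilities on $\{-1,1\}^m$. Assume $\ln K_m=o(m)$ if $\dim=d_V$, and $K_m=o(m)$ if $\dim=d_L$. Then there are classes $\cH_m$, with $\dim\cH_m\le\delta m$ for large $m$, such that
$$\max_{\P\in\cP_m}\Bigl(\E_{f\sim\P}\err(f,\cH_m)-\opt(\P,\delta m)\Bigr)\to0 .$$
\end{theorem}

\begin{proof}
Identify a product probability with the vector $p\in[0,1]^m$ of the probabilities of the label $-1$. Let $\nu_p$ be the empirical distribution of its entries. Let $W$ be the transportation distance between probabilities on $[0,1]$, which equals the $L^1$-distance between their distribution functions. Coupling labels coordinatewise and permuting coordinates gives
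\begin{equation}\label{eq:lip}
|\opt(p,d)-\opt(p',d)|\le W(\nu_p,\nu_{p'})\le\tfrac1m\|p-p'\|_1 .
\end{equation}

For a probability $\nu$ on $[0,1]$, let $g_m(\nu,d)$ be the mean of $\opt(p,d)$ when $p_1,\dots,p_m$ are i.i.d.\ with law $\nu$. By (\ref{eq:prod}), $g_m(\nu,\cdot)$ satisfies (\ref{eq:sub}). So $g_m(\nu,d_m)$ tends to a limit $g(\nu)$ whenever $d_m/m\to\delta$. By (\ref{eq:lip}), each $g_m(\cdot,d)$ is $1$-Lipschitz for $W$. The space of all $\nu$ is compact, so the convergence is uniform in $\nu$.

The empirical distribution of $m$ samples from any $\nu$ is at mean $W$-distance at most $m^{-1/2}$ from $\nu$. Hence (\ref{eq:lip}) gives $|\opt(p,d)-g_m(\nu_p,d)|\le m^{-1/2}$. Let $b=b(m)\to\infty$, $n=\lfloor\delta b\rfloor-1$ and $N=\lfloor m/b\rfloor$. Both $g_b(\nu_p,n)$ and $\opt(p,\delta m)$ equal $g(\nu_p)+o(1)$, and so
\begin{equation}\label{eq:local}
g_b(\nu_p,n)=\opt(p,\delta m)+o(1)\quad\text{uniformly in }p\in[0,1]^m .
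\end{equation}
Let $b$ grow so slowly that $b^2=o(m)$, and that $b+b2^{n+1}\ln K_m\le N$ if $\dim=d_V$, or $b+K_mn\le N$ if $\dim=d_L$.

Order the points at random and cut the first $Nb$ of them into blocks $X_1,\dots,X_N$ of size $b$. For $p\in\cP_m$ let
$$Z_p:=\frac1N\sum_{t=1}^N\opt(p|_{X_t},n).$$
Sampling $b$ points with and without replacement differ by at most $b^2/m$ in total variation, so $\E Z_p\le g_b(\nu_p,n)+b^2/m$. By (\ref{eq:lip}), a transposition changes $Z_p$ by at most $2/(Nb)\le4/m$. Choose $\lambda_m\to0$ with $m\lambda_m^2/32>\ln K_m$. By (\ref{eq:perm}) and a union bound, some ordering satisfies $Z_p\le\E Z_p+\lambda_m$ for all $p\in\cP_m$. Fix such an ordering.

For each $p\in\cP_m$, take the product over $t$ of classes attaining $\opt(p|_{X_t},n)$. Let $\cH_m$ be the union of these $K_m$ products, with arbitrary labels on the remaining points. Theorem~\ref{th:merge} gives $\dim\cH_m\le Nn+N\le\delta m$. The mean error of $\cH_m$ under $p$ is at most $Z_p$, which is at most $\opt(p,\delta m)+o(1)$ by (\ref{eq:local}).
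\end{proof}

By (\ref{eq:mcd}), the errors in Theorem~\ref{th:prod} concentrate around their means. For $d_V$, the theorem covers, for example, all tasks obtained from an unknown I/O function of a ReLU network of fixed size by flipping labels independently at an unknown rate. There are polynomially many such I/O functions \cite{BHLM}, and the rate can be rounded to a multiple of $1/m$.

The condition $\ln K_m=o(m)$ cannot be relaxed to $K_m\le2^{cm}$ for any $c\in(0,1)$. Take point masses at about $2^{cm}$ classifiers with mutual distances linear in $m$. Approximating each of them with error $o(1)$ requires as many functions, which is impossible when $\delta<\frac12$ and $\Ent(\delta)<c$.

\section{Networks with dimension proportional to the data size}\label{sec:values}

By Theorem~\ref{th:main}(iii), any construction that works for random classifiers yields one that works for all. To analyze ours, we use the following special case of a theorem of Sepp\"al\"ainen \cite{Se}. Its link with minimizing the number of jumps between coalescing random walks appears in \cite{VV}.

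\begin{theorem}[Sepp\"al\"ainen]\label{th:sepp}
Give the horizontal edges of $\mathbb Z^2$ independent weights uniform on $\{0,1\}$, and the vertical edges weight $0$. Let $T(k,l)$ be the least weight of an up-right path from $(0,0)$ to $(k,l)$. For $x\ge y>0$, almost surely
$$\frac1mT(\lfloor mx\rfloor,\lfloor my\rfloor)\to\tfrac12(\sqrt x-\sqrt y)^2 .$$
\end{theorem}

The lower bound in the next theorem is the usual counting argument; see, e.g., \cite{BFH}.

\begin{theorem}\label{th:circle}
Let $0<\delta\le\frac12$, and let $\Ent^{-1}$ be the inverse of $\Ent$ on $[0,\frac12]$. Then
$$\Ent^{-1}\bigl(1-\Ent(\delta)\bigr)\le\rho^V_\U(\delta)\le\rho^L_\U(\delta)\le\tfrac12-\sqrt{\delta(1-\delta)} .$$
Consequently, there is a perceptron with at most $\delta m$ weights that approximates every classifier on $m$ points with error at most $\frac12-\sqrt{\delta(1-\delta)}+o(1)$.
\end{theorem}

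\begin{proof}
If $d_V(\cH)\le\delta m$ and all errors are at most $\varepsilon\le\frac12$, then $2^m\le2^{\Ent(\delta)m}2^{\Ent(\varepsilon)m}$. With Theorem~\ref{th:main}(iii), this gives the first inequality. The second holds since $d_V\le d_L$. It remains to prove the third.

Let $a_{j,i}$, for $j\ge0$ and $1\le i\le m$, be independent uniform signs. A \emph{path} is a sequence of rows $0=j(1)\le j(2)\le\cdots$ with increments $0$ or $1$, together with a sign $s_j$ for each row visited. It defines the classifier $h_i=s_{j(i)}a_{j(i),i}$.

Put $d=\lfloor\delta m\rfloor$ and $\Phi(x_i)=(a_{j,i}M^{ij})_{0\le j<d}$. For large $M$, this perceptron computes the classifier of every path with $j(m)<d$. To see this, let $\tau_j$ be the first index at which row $j$ is visited, and let $c_0=0$ and $c_j=c_{j-1}+\tau_j-\frac12$. Take $w_j=s_jM^{-c_j}$ for visited rows and $w_j=0$ otherwise. From row $j-1$ to row $j$, the exponent $ij-c_j$ changes by $i-\tau_j+\frac12$. It therefore has its strict maximum at $j=j(i)$, and this term determines the sign of $w\cdot\Phi(x_i)$.

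Fix $f$. For each $r\ge0$ and each $i$, we build a path of length $i$ that makes at most $r$ errors on $f_1,\dots,f_i$. We denote its last row by $L_r(i)$, and put $L_{-1}(i)=\infty$. We start with $L_r(1)=0$, choosing $s_0$ to fit $f_1$.

Let $\xi_{r,i}=0$ if the $r$-th path would fit $f_{i+1}$ by staying in its row, and $\xi_{r,i}=1$ otherwise. In the latter case the path can still fit $f_{i+1}$ by moving to the next row and choosing the sign of that row. Alternatively, we can take the $(r-1)$-th path and let it stay in its row, at the cost of at most one more error. We keep the option that ends in the lower row, preferring the first in case of a tie:
\begin{equation}\label{eq:rec}
L_r(i+1)=\min\{L_r(i)+\xi_{r,i},\ L_{r-1}(i)\}.
\end{equation}

By induction on $i$, $L_r(i)\le L_r(i+1)\le L_{r-1}(i)$. The bit $\xi_{r,i}$ affects (\ref{eq:rec}) only when $L_r(i)<L_{r-1}(i)$, and the indices $r$ with this property have distinct rows $L_r(i)$. Given the first $i$ columns of $(a_{j,i})$, their bits are determined by distinct entries of column $i+1$, so they are independent and uniform. Replacing the other bits by fresh ones, we may assume that all $\xi_{r,i}$ in (\ref{eq:rec}) are independent and uniform.

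Assign the weight $\xi_{r,i}$ to the edge from $(i-1-r,r)$ to $(i-r,r)$. Applying (\ref{eq:rec}) along any up-right path gives $L_r(m)\le T(m-1-r,r)$.

Let $\frac12-\sqrt{\delta(1-\delta)}<\varepsilon<\frac12$, so that $(\frac12-\varepsilon)^2+(\frac12-\delta)^2<\frac14$, and take $r=\lfloor\varepsilon m\rfloor$. Since $T$ is nondecreasing in its first argument, Theorem~\ref{th:sepp} shows that, with probability tending to $1$,
$$\frac{L_r(m)}m\le\tfrac12-\sqrt{\varepsilon(1-\varepsilon)}+o(1).$$
The limit on the right is smaller than $\delta$. So the random perceptron has error at most $\varepsilon$ on $f$ with probability $1-o(1)$, uniformly in $f$. Averaging over $f$, some choice of the signs has mean error at most $\varepsilon+o(1)$ under $\U_m$. Hence $\rho^L_\U(\delta)\le\varepsilon$. The final assertion follows from Theorem~\ref{th:main}(iii).
\end{proof}

For $\delta=\frac12-\eta$ and small $\eta$, the two bounds are asymptotic to $\eta^2/\ln(1/\eta)$ and $\eta^2$. For example, $0.4m$ weights suffice, for large $m$, to approximate every classifier with error below $1.1\%$. Polynomial features on the line with as many weights have worst-case error at least $30\%$, because one wrong label removes at most two sign changes.

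These results have a geometric form. A partition of a finite set in $\bR^d$ into two parts is a \emph{Radon partition with tolerance $t$} if the convex hulls of the parts meet after the removal of any $t$ points. For $m\ge d+2$, let $t(m,d)$ be the largest $t$ such that every set of $m$ points in $\bR^d$ has such a partition.

\begin{corollary}\label{co:radon}
For $0<\delta<1$, we have $t(m,\lfloor\delta m\rfloor)/m\to\rho^L_\U(\delta)$. For every set of $m$ points in $\bR^{\lfloor\delta m\rfloor}$, a uniformly random partition has tolerance at least $(\rho^L_\U(\delta)-o(1))m$ with probability $1-o(1)$.
\end{corollary}

\begin{proof}
Let $d=\lfloor\delta m\rfloor$. For a set $Y$ of $m$ points in $\bR^d$, let $\cH(Y)$ be the class of labelings given by affine functions that do not vanish on $Y$. By the separation theorem, the partition $f$ has tolerance $t$ if and only if $m\err(f,\cH(Y))>t$.

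We have $d_L(\cH(Y))\le d+1$. So the mean error of a uniformly random $f$ is at least $\opt(\U_m,d+1)=\rho^L_\U(\delta)+o(1)$. Together with (\ref{eq:mcd}), this proves the second assertion and the lower bound on $t(m,d)$.

For the upper bound, let $Y$ consist of the feature vectors of the perceptron from Theorem~\ref{th:main}, slightly perturbed to be distinct. Then $\cH_m\subseteq\cH(Y)$, and part (iii) of that theorem applies.
\end{proof}

Thus the random partitions used by Sober\'on \cite{So18} are asymptotically optimal in proportional dimension. Solving the bound of Theorem~\ref{th:circle} for $m$ shows that, when $t$ and $d$ grow proportionally, at least
$$2d+2t+2\sqrt{2dt}-o(d)$$
points are needed to guarantee tolerance $t$. The lower bounds of \cite{GL} and \cite{So15} are $2d+t+O(1)$ and $d+2t+O(1)$, respectively. The case of fixed $d$ is treated in \cite{LS}.

Next we determine exactly when label noise can be fitted.

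\begin{theorem}\label{th:noise}
Let $0<p<\frac12$, and let $\P$ be the prior whose labels are independent and equal to $-1$ with probability $p$. Then
$$\rho^V_\P(\delta)=0\iff\delta\ge p,\qquad\qquad\rho^L_\P(\delta)=0\iff\delta\ge2p(1-p).$$
\end{theorem}

\begin{proof}
Put $q=1-p$. The classifiers with at most $d$ negative labels form a class with $d_V\le d$. Those with fewer than $d$ sign changes are signs of polynomials of degree less than $d$ in the index $i$, so they form a class with $d_L\le d$. With probability $1-o(1)$, $f$ has $(p+o(1))m$ negative labels and $(2pq+o(1))m$ sign changes. Together with the continuity of $\rho_\P$, this proves sufficiency.

For necessity, it is enough to show that below the stated threshold there is $c>0$ such that, for large $m$, every class of dimension at most $\delta m$ satisfies
\begin{equation}\label{eq:small}
\P_m(\cH)\le e^{-cm}.
\end{equation}
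Indeed, changing one label multiplies the probability of a classifier by at most $q/p$. So (\ref{eq:small}) bounds the probability of $\err(f,\cH)\le\varepsilon$ by $2^{\Ent(\varepsilon)m}(q/p)^{\varepsilon m}e^{-cm}$, which tends to $0$ for small $\varepsilon>0$.

For $d_V$ and $\delta<p$, separate the classifiers with fewer than $(p-\beta)m$ negative labels from the others. This gives
$$\P_m(\cH)\le e^{-2\beta^2m}+2^{(\Ent(\delta)-\Ent(p))m}(q/p)^{\beta m},$$
and (\ref{eq:small}) follows for small $\beta>0$.

For $d_L$ and $\delta<2pq$, we combine two devices from proofs of the Upper Bound Theorem: reversing a height function \cite{McM} and deleting constraints at random \cite{Cl}. Let $\Phi:X\to\bR^d$ with $d\le\delta m$ compute $\cH$. After a small perturbation, all square submatrices of the feature matrix are nonsingular.

\emph{Reduction to bounded cells.} For $h\in\cH$, let $s\ge0$ be the least integer such that $h$ is computed by some $w$ supported on the first $s+1$ coordinates. We can scale $w$ so that $w_{s+1}=\pm1$. Then $h$ is the sign vector of a cell in one of $2d$ arrangements of $m$ affine hyperplanes in general position, in spaces $\bR^s$ with $s<d$.

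This cell is bounded. Otherwise some nonzero $u$ supported on the first $s$ coordinates satisfies $h_i\,u\cdot\Phi(x_i)\ge0$ for all $i$. By general position, the constraints that hold with equality are linearly independent. A perturbation of $u$ then computes $h$, contradicting the minimality of $s$. The case $s=0$ contributes at most $2q^m$ to $\P_m(\cH)$. It thus suffices to prove (\ref{eq:small}) for the bounded cells of a single arrangement with $1\le s\le\delta m$.

\emph{Three kinds of cells.} Fix a generic linear height function on $\bR^s$. A bounded cell $h$ has a unique lowest vertex $v$, which lies on a set $I$ of exactly $s$ hyperplanes. Let $h$ have $j$ negative labels in $I$ and $l$ negative labels outside $I$. Fix $\beta>0$ with
$$\kappa:=1-\frac{\delta}{2pq}-\frac{2\beta q}{p}>0 .$$

The cells with $j+l<(p-\beta)m$ have total probability at most $e^{-2\beta^2m}$.

Consider the cells with $j\ge s/2+\beta m$. Reversing the labels in $I$ gives a cell $h'$ whose closure has $v$ as its unique highest point. So $h\mapsto h'$ is injective. Since $\P_m(h)=(p/q)^{2j-s}\,\P_m(h')$, these cells have total probability at most $(p/q)^{2\beta m}$.

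All remaining cells satisfy $l\ge pm-s/2-2\beta m$. Draw labels from $\P_m$ and erase each independently with probability $\theta$. Let $A_h$ be the event that no label in $I$ is erased and that all unerased labels agree with $h$. On $A_h$, the vertex $v$ is the unique lowest point of the closed polyhedron defined by the unerased labels. The vertex $v$ determines $I$ and the labels of $h$ outside $I$, and the labels in $I$ are visible. Hence the events $A_h$ are disjoint. Moreover,
$$\frac{\Pr(A_h)}{\P_m(h)}=(1-\theta)^s\Bigl(1+\frac{\theta q}p\Bigr)^l\Bigl(1+\frac{\theta p}q\Bigr)^{m-s-l}.$$
For small $\theta$, the logarithm of this ratio is $\theta B+O(\theta^2m)$, with a constant depending only on $p$, where
$$B=-s+l\,\frac qp+(m-s-l)\,\frac pq .$$
As a function of $l$, the quantity $B$ increases with slope less than $q/p$. At $l=pm-s/2$ it equals $m-s/(2pq)$. So $B\ge\kappa m$, and for a small fixed $\theta$ the ratio is at least $e^{\theta\kappa m/2}$. As $\sum_h\Pr(A_h)\le1$, the remaining cells have total probability at most $e^{-\theta\kappa m/2}$. This proves (\ref{eq:small}).
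\end{proof}

By Theorems~\ref{th:main} and~\ref{th:noise}, one perceptron with $\delta m$ weights fits, with vanishing error, label noise of every rate $p$ with $2p(1-p)\le\delta$. No choice of features reaches any other rate in $(0,\frac12)$.

Finally, we look more closely at $\delta=\frac12$. Computing all classifiers exactly requires VC dimension $m$, while by Theorem~\ref{th:circle} dimension $m/2$ suffices if $o(m)$ wrong labels are allowed. In fact a single wrong label is enough. The necessity below is the two-disjoint-sets argument familiar from Larman's problem \cite{La}. The construction uses a reflection related to the chessboard arguments of \cite{RA,GL}.

\begin{theorem}\label{th:one}
The least VC dimension of a class that approximates every classifier on $m$ points with at most one wrong label is $\lfloor m/2\rfloor$.
\end{theorem}

\begin{proof}
Let $d_V(\cH)\le d$ and $m\ge2d+2$. Take two disjoint sets of $d+1$ points and, on each, a pattern missed by $\cH$. A classifier extending both patterns differs from every member of $\cH$ in at least two labels. This proves the lower bound.

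For the upper bound it suffices to treat $m=2d+1$, as the case $m=2d$ follows by restriction. Let $a(z)=1$ for $z\ge0$ and $a(z)=-1$ for $z<0$. Associate with $f$ the walk
$$S_0=0,\qquad S_i=S_{i-1}+a(S_{i-1})f_i,$$
and let $\cH:=\{f:S_m<0\}$.

If $f\notin\cH$, then $S_m>0$ because $m$ is odd. Let $\tau$ be the last index with $S_\tau=0$. Reversing the single label $f_{\tau+1}$ replaces $S_i$ by $-S_i$ for all $i>\tau$, and so gives a member of $\cH$.

It remains to show that no set $I$ of $d+1$ indices is shattered. Let $R$ be the walk from $0$ that steps up at the indices in $I$ and down at the others, so that $R_m=1$. Suppose that $f_i=a(R_{i-1})$ for all $i\in I$. We claim that $S_i\ge R_i$ for all $i$. The two walks have the same parity, so the inequality could first fail only at a step with $S_{i-1}=R_{i-1}$. At such a step, both walks go up if $i\in I$, and $R$ goes down if $i\notin I$. This proves the claim. Hence $S_m\ge1$, and $\cH$ misses the pattern $(a(R_{i-1}))_{i\in I}$.
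\end{proof}

\section{Discussion}\label{sec:disc}

The accuracy attainable at a given dimension depends strongly on the prior, as Theorems~\ref{th:circle} and~\ref{th:noise} illustrate. The network that attains it need not depend on the prior, as long as the prior is stationary or belongs to a known family of product priors of the size allowed in Theorem~\ref{th:prod}. Within these families, the alignment emphasized in \cite{KS} can be left to the choice of the I/O function, at a cost of $o(m)$ in dimension. Also, the limitation on universal approximation that comes from the uniform prior is asymptotically the only one: once random classifiers are approximated, the exceptional ones come at no extra cost.

The main results are asymptotic and concern existence. The block length grows very slowly, the feature maps have a very large dynamic range, and we claim no efficient training procedure. Stationarity refers to a known ordering of the data.

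Three questions remain open here. First, we have bounded $\rho^V_\U(\delta)$ and $\rho^L_\U(\delta)$ for $\delta<\frac12$ but have not computed them. Second, we do not know whether two arbitrary priors, neither stationary nor of product form, can always be served by one class without loss. Third, Theorem~\ref{th:one} concerns general classes. Its analogue for perceptrons is the problem of McMullen and Larman \cite{La}, where one wrong label is known to suffice on about $5d/3$ points \cite{RA} and two on about $2d$ points \cite{GL}.

\end{document}
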